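\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\proj}{proj}

\title{The path finds the kernel: exact blind deconvolution\\ with the linearised Bregman iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benning, Betcke, Ehrhardt and Sch\"onlieb observed that the linearised Bregman iteration removes an unknown blur where proximal gradient descent fails, and attributed this to its coarse-to-fine path. We prove that this mechanism can give exact recovery. The iteration starts from the zero image and an uninformative kernel, and uses the anisotropic total variation or the one-norm on non-negative images. We assume that the image is close, relative to a stability modulus, to a sum of separated squares or point sources, respectively. The remainder need not be sparse or piecewise constant, and the kernel may be asymmetric, highly coherent and have spectral zeros. For every sufficiently large regularisation parameter the iterates then converge to the true image and kernel, and the discrepancy principle gives errors of the order of the noise level. As an application, random images with heavy-tailed intensities are recovered exactly, with probability tending to one, at every density below one. Our results include starts from the Dirac kernel, which proximal gradient descent never leaves.
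\end{abstract}

\section{Introduction}
First-order methods for non-convex problems have a well-developed convergence theory, in Euclidean as well as in Bregman geometries \cite{BST,CFS}. This theory gives convergence to some critical point. In blind deconvolution, where an image $\hat u$ and a kernel $\hat h$ are to be found from $f=\hat u*\hat h$, the question is which one. The blurred image together with the Dirac kernel explains the data perfectly, and the usual convex regularisers, including the total variation \cite{CW}, never prefer the truth to this no-blur solution \cite{LWDF,BVG,PF}.

Benning, Betcke, Ehrhardt and Sch\"onlieb \cite{BBES} proposed to let the regulariser determine the path of the iterates instead of the objective. They extended the linearised Bregman iteration \cite{YOGD,COS}, a relative of the inverse scale space flow \cite{OBGXY,BGOX}, to non-convex energies and proved its convergence to a critical point. Their central claim, that moving from coarse to fine scales leads to better solutions, was supported by experiments; see also \cite{HMO,Mar} for earlier Bregman methods in blind deconvolution. They also asked whether the iteration is a regularisation method. The convex theory does not explain their observations. For linear problems the limit is the solution of least Bregman distance to the starting point \cite{COS}, and the corresponding measure of an image only decreases under blurring.

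In this paper we prove a global recovery theorem for this iteration. It concerns non-negative images that are dominated by separated objects, namely squares for the total variation and point sources for the one-norm. The algorithm is not told the number, positions, sizes or intensities of these objects. We show that its early iterates consist of exactly these objects, with sharp edges, that this forces the kernel towards $\hat h$, and that the kernel cannot escape when the finer details enter.

The closest result for the total variation that we know of is due to Perrone and Favaro \cite{PF}, who show that a projected alternating scheme recovers a three-pixel blur of a one-dimensional step. For sparse signals, Kuo, Zhang, Lau and Wright \cite{KZLW} prove exact recovery for a two-stage method with a data-driven initialisation. They require a kernel whose shifts are nearly orthogonal, which excludes typical low-pass blurs, and a density of order at most $p^{-1/2}$ for a kernel with $p$ entries. We need neither restriction, but our signal model is different and we obtain no polynomial bound on the image size. Other guarantees assume that the image lies in a random subspace \cite{LLSW}, or concern the residual of a multiscale scheme \cite{WKRV}. The classical theory of iterative regularisation \cite{HNS,BB} assumes a nonlinearity condition and an initial guess near the solution. Here we derive such a condition along the path.

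Our main contributions are the exact recovery of image and kernel from an uninformative start (Theorem~\ref{thm:main}), the regularisation property with an error of optimal order (Corollary~\ref{cor:reg}), and the exact recovery of random images with arbitrarily strong overlap (Theorem~\ref{thm:random}). To our knowledge, these are the first recovery guarantees for the linearised Bregman iteration in blind deconvolution. They prove the claim of \cite{BBES}, and answer its regularisation question, for the class of images described above. They do not cover arbitrary images.

The paper is organised as follows. Section~\ref{sec:mot} shows how proximal gradient descent fails. Section~\ref{sec:alg} defines the iteration and the objects that it detects. Section~\ref{sec:main} contains the recovery analysis and its limitations, Section~\ref{sec:app} three applications, and Section~\ref{sec:con} the conclusions. Notation and elementary facts are collected in the appendix.

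\section{Motivation}\label{sec:mot}
Images are elements of $\ell^2(\Z^d)$, with norm $\|\cdot\|$. We fix $r\ge1$ and write $W_i:=\{-ir,\dots,ir\}^d$, $W:=W_1$ and $p:=|W|$. Kernels belong to the simplex $\cS$ of probability vectors supported in $W$, and $\delta_0\in\cS$ is the Dirac kernel. Given data $f\ne0$, we consider the energy
\[
E(u,h):=\tfrac12\|u*h-f\|^2
\]
and one of the two regularisers
\begin{align}
R(u)&:=\sum_{x\in\Z^2}\big(|u(x+(1,0))-u(x)|+|u(x+(0,1))-u(x)|\big)+\chi_{\ge0}(u), &&d=2,\tag{TV}\\
R(u)&:=\|u\|_1+\chi_{\ge0}(u), &&d\ge1.\tag{L1}
\end{align}
Here $\chi_{\ge0}$ is zero on non-negative images and infinite elsewhere. Both functions are convex, positively one-homogeneous and translation invariant. In particular, $R(u*h)\le R(u)$ for $h\in\cS$.

Proximal gradient descent for $E+\alpha R$ is the iteration
\begin{equation}\label{eq:pgd}
u^{k+1}=(I+\tau\,\partial(\alpha R))^{-1}\big(u^k-\tau\,\partial_uE(u^k,h^k)\big),\qquad
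h^{k+1}=\proj_{\cS}\big(h^k-\sigma\,\partial_hE(u^k,h^k)\big).
\end{equation}
With the convention $0\cdot R=\chi_{\ge0}$ it includes projected gradient descent. The following observation is an analogue of \cite[Theorem 4.4]{PF}, which treats alternating minimisation for a blurred step.

\begin{proposition}[Stagnation at the no-blur solution]\label{prop:pgd}
Let $\alpha\ge0$, $0<\tau\le1$, $\sigma>0$ and $(u^0,h^0)=(0,\delta_0)$. For any data $f$, the iterates \eqref{eq:pgd} satisfy $h^k=\delta_0$ for all $k$, and $u^k$ converges to the denoised data $u_\alpha:=(I+\partial(\alpha R))^{-1}(f)$.
\end{proposition}
\begin{proof}
By homogeneity, $\xi:=f-u_\alpha$ satisfies $\langle\xi,v\rangle\le\alpha R(v)$ for all $v$, with equality for $v=u_\alpha$. Hence $\xi\in\partial(\alpha R)(tu_\alpha)$ for all $t\ge0$. Suppose that $(u^k,h^k)=(tu_\alpha,\delta_0)$ with $t\in[0,1]$, and put $t':=(1-\tau)t+\tau$. Then $u^k-\tau\partial_uE=t'u_\alpha+\tau\xi$, so $u^{k+1}=t'u_\alpha$. For $h\in\cS$ we have
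\[
\langle\partial_hE,h-\delta_0\rangle=t\,\langle\xi+(1-t)u_\alpha,\;u_\alpha-u_\alpha*h\rangle\ge0,
\]
because $R(u_\alpha*h)\le R(u_\alpha)$ and $\|u_\alpha*h\|\le\|u_\alpha\|$. Thus $h^{k+1}=\delta_0$, and the claim follows by induction.
\end{proof}

A large $\alpha$ can make $u_\alpha$ sharp, but it also reduces its contrast, and the kernel compensates by staying concentrated. The Bregman iteration restores the contrast of a sharp object long before it admits a blurred edge. In between, the blur in the data can only be fitted by the kernel. The rest of the paper makes this precise.

\section{Linearised Bregman iteration for blind deconvolution}\label{sec:alg}
We study Algorithm~\ref{alg}. It is the scheme of \cite[Section 2]{BBES} with constant stepsizes and our choice of $R$. The parameter $\alpha$ and the subgradient $q^k\in\partial R(u^k)$ used there correspond to $\lambda=\tau\alpha$ and $z^k=u^k+\lambda q^k$.

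\begin{algorithm}[ht]
\caption{Linearised Bregman iteration for blind deconvolution}\label{alg}
\begin{algorithmic}
\STATE Choose $\lambda,\tau,\sigma>0$ and $h^0\in\cS$, and set $z^0=u^0=0$
\FOR{$k=0,1,\dots$}
\STATE $z^{k+1}=z^k-\tau\,\partial_uE(u^k,h^k)$
\STATE $u^{k+1}=(I+\lambda\partial R)^{-1}(z^{k+1})$
\STATE $h^{k+1}=\proj_{\cS}\big(h^k-\sigma\,\partial_hE(u^k,h^k)\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Throughout we assume, for some fixed $\sigma_0>0$, that
\begin{equation}\label{eq:steps}
0<\tau\le\frac13,\qquad \sigma_0\le\sigma\|f\|^2\le\frac1{9p^2}.
\end{equation}

\begin{remark}\label{rem:scale}
Replacing $(f,\lambda,\sigma)$ by $(tf,t\lambda,\sigma/t^2)$ multiplies $z^k$ and $u^k$ by $t>0$ and leaves $h^k$ unchanged. In particular, \eqref{eq:steps} allows $\sigma=\tau$ after a normalisation of the data.
\end{remark}

Let $\hat h\in\cS$ be the true kernel. We now describe the objects that the iteration detects through the blur. For a finite set $A$ we put $P(A):=R(\one_A)$. We call $A$ \emph{elementary} if it is non-empty and nearest-neighbour connected in case (TV), and if it is a singleton in case (L1). With the correlation $\star$ from the appendix, we define two probability vectors on $W_2$,
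\[
\kappa^0:=h^0\star\hat h,\qquad\kappa^1:=\hat h\star\hat h .
\]

\begin{definition}[Calibrating set]\label{def:cal}
An elementary set $Q$ is \emph{calibrating} if
\begin{enumerate}
\item[(i)] for both $\kappa=\kappa^0$ and $\kappa=\kappa^1$, it is the unique maximiser of $\langle\one_Q*\kappa,\one_A\rangle/P(A)$ among the elementary sets $A$, and
\item[(ii)] $\one_Q$ and $\hat h$ are coprime as Laurent polynomials.
\end{enumerate}
\end{definition}

Condition (i) says that $Q$ is the Cheeger set of its own blurred image. It is a blurred counterpart of the conditions under which total variation and inverse scale space methods preserve a shape \cite{BCN,EO,BeBu,SBS}. Calibrating sets exist under weak assumptions on the kernel.

\begin{lemma}[Existence of calibrating sets]\label{lem:exist}
In case \textup{(L1)}, the set $\{0\}$ is calibrating if $\kappa^0$ attains its maximum only at $0$. In case \textup{(TV)}, suppose that $\kappa=\kappa^0$ satisfies
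\begin{equation}\label{eq:median}
\kappa(\{s:s_i>0\})<\tfrac12\quad\text{and}\quad\kappa(\{s:s_i<0\})<\tfrac12\qquad(i=1,2).
\end{equation}
Then a square of sufficiently large side length $L$ is calibrating, unless $\hat h$ is divisible by $X_1-\zeta$ or $X_2-\zeta$ for an $L$-th root of unity $\zeta\ne1$. This exception occurs for at most finitely many primes $L$.
\end{lemma}
\begin{proof}
In case (L1), $\kappa^1$ has its only maximum at $0$ by the Cauchy--Schwarz inequality, and (ii) is trivial.

In case (TV), the complex irreducible factors of $\one_Q$ are the polynomials $X_i-\zeta$ in the statement. Since $\hat h$ has finitely many factors, the claims about (ii) follow. The kernel $\kappa^1$ is even and positive at $0$, so it also satisfies \eqref{eq:median}. Let $\kappa$ be either kernel, let $s$ be a random vector with law $\kappa$, and let $Q=\{0,\dots,L-1\}^2$ with $L\ge8r$.

First let $A=\prod_i\{x_i,\dots,L-1+y_i\}$ be a rectangle, with side lengths $l_i$ and $l:=l_1+l_2$. The side lengths of $A\cap(Q+s)$ are $o_i=\frac12(L+l_i-D_i)_+$, where $D_i:=|s_i-x_i|+|s_i-y_i|$. Twice the ratio in (i) equals
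\[
\Phi(A):=\mathbb E[o_1o_2]/l,\qquad\text{and}\qquad\Phi(Q)\ge(L-2r)^2/(2L)\ge L/2-2r.
\]
If $\Phi(A)\ge\Phi(Q)$, then $o_1o_2\ge(L/2-2r)l$ for some $s\in W_2$. From $o_1o_2\le(o_1+o_2)l/4$ we get $o_1+o_2\ge2L-8r$, and from $o_1o_2\le L^2$ we get $l\le2L+16r$. Hence $D_1+D_2\le32r$ and $|x_i|,|y_i|\le34r$. For these finitely many offsets, expansion in $L$ gives
\[
\Phi(A)=\frac L2-\frac14\sum_{i=1}^2\big(\mathbb E|s_i-x_i|+\mathbb E|s_i-y_i|\big)+O(1/L).
\]
By \eqref{eq:median}, zero is the unique minimiser of $x\mapsto\mathbb E|s_i-x|$. For large $L$ the square $Q$ is therefore the unique maximiser among rectangles.

Replacing a connected set $A$ by its bounding rectangle does not increase $P(A)$ and does not decrease $\langle\one_Q*\kappa,\one_A\rangle$. It remains to exclude proper subsets of $Q$ whose bounding rectangle is $Q$. For $x\in Q$, each of the two events $x_i-s_i\notin\{0,\dots,L-1\}$ forces one particular sign of $s_i$ and so has probability less than $\frac12$. Thus $\one_Q*\kappa>0$ on $Q$, and such subsets have a strictly smaller ratio.
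\end{proof}

\begin{remark}\label{rem:init}
Image and kernel are determined only up to opposite translations, and Lemma~\ref{lem:exist} singles out the translate that will be found. Its hypotheses hold in the following situations.
\begin{enumerate}
\item \emph{Total variation, uniform $h^0$}, which is the initialisation of \cite{BBES}. If $c$ is the centre of mass of $\hat h$, the probabilities in \eqref{eq:median} are $(r\pm c_i)/(2r+1)$, so the condition reads $|c_i|<\frac12$. It holds for every even kernel. After a translation it holds for every kernel of diameter at most $r$ with $c_1,c_2\notin\frac12+\Z$.
\item \emph{One-norm, generic $h^0$.} For uniform $h^0$, the function $\kappa^0(s)=\langle h^0,\hat h(\cdot+s)\rangle$ is maximal exactly when $\hat h(\cdot+s)\in\cS$. For nearby $h^0$ its maximisers remain among these shifts, and ties occur only on finitely many hyperplanes. So for every $\hat h$ and almost every nearly uniform $h^0$, the hypothesis holds for a translate of $\hat h$ in $\cS$.
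\item \emph{The start $h^0=\delta_0$} of Proposition~\ref{prop:pgd}. Here $\kappa^0=\hat h$. This covers kernels with a unique maximum at $0$ in case (L1), and for instance even kernels with $\hat h(0)>0$ in case (TV).
\end{enumerate}
\end{remark}

From now on we fix a finite family $\cQ$ of calibrating sets. It consists of $\{0\}$ in case (L1), and of squares of side length at least $8r$ in case (TV). We refer to $d,r,\hat h,h^0,\cQ,\tau,\sigma_0$ as the \emph{setting}. The maximum in Definition~\ref{def:cal}(i) is positive, and only finitely many elementary sets have a ratio above any given positive number. Hence there is $\gamma\in(0,1)$ with
\begin{equation}\label{eq:gap}
\frac{\langle\one_Q*\kappa,\one_A\rangle}{P(A)}\le(1-\gamma)\frac{\langle\one_Q*\kappa,\one_Q\rangle}{P(Q)}
\end{equation}
for all $Q\in\cQ$, all elementary $A\ne Q$ and all non-negative combinations $\kappa$ of $\kappa^0$ and $\kappa^1$.

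\begin{definition}[Cartoon]
A \emph{cartoon} is an image $\bar u=\sum_{j=1}^ma_j\phi_j$, where $m\ge1$, $a_j>0$, $\phi_j=\one_{Q_j}$, and the $Q_j$ are translates of members of $\cQ$. With $P_j:=P(Q_j)$, we require their mutual distances in the maximum norm to exceed $6r$ in case (L1), and $6r+4\sum_jP_j$ in case (TV). We write $a=(a_1,\dots,a_m)$.
\end{definition}

In both cases the sets $Q_j+W_3$ are pairwise disjoint.

\section{A global recovery result for Algorithm~\ref{alg}}\label{sec:main}
The analysis has two parts. We first follow the path from the origin until it is close to a cartoon and to the true kernel. We then show that it stays there and recovers the rest of the image. We abbreviate
\[
\rho^k:=u^k*h^k-f,\qquad E^k:=\tfrac12\|\rho^k\|^2,\qquad\omega_k:=\|h^k-\hat h\|,
\]
and evaluate derivatives of $E$ at $(u^k,h^k)$. The optimality condition of the projection is
\begin{equation}\label{eq:proj}
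\langle h^{k+1}-h^k+\sigma\,\partial_hE,\;h^{k+1}-h\rangle\le0\qquad\text{for all }h\in\cS.
\end{equation}
We begin with a version of the decrease estimate of \cite{BBES} that does not need $E$ to have a globally Lipschitz gradient.

\begin{lemma}[Sufficient decrease]\label{lem:dec}
The numbers $G^k:=-\langle\partial_uE,u^{k+1}-u^k\rangle-\langle\partial_hE,h^{k+1}-h^k\rangle$ satisfy
\[
\frac1\tau\|u^{k+1}-u^k\|^2+\frac1\sigma\|h^{k+1}-h^k\|^2\le G^k\le2(E^k-E^{k+1}).
\]
Moreover, $\|\rho^k\|\le\|f\|$ and $\|u^k\|\le2\sqrt p\,\|f\|$ for all $k$.
\end{lemma}
\begin{proof}
The first inequality follows from the firm non-expansiveness of the proximal mapping and from \eqref{eq:proj}. Suppose that $\|\rho^k\|\le\|f\|$, which is true for $k=0$. Then \eqref{eq:conv} gives the bound on $u^k$. With $v:=u^{k+1}-u^k$ and $g:=h^{k+1}-h^k$ we obtain
\begin{align*}
E^{k+1}-E^k&=-G^k+\langle\rho^k,v*g\rangle+\tfrac12\|v*h^{k+1}+u^k*g\|^2\\
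&\le-G^k+\tfrac32\|v\|^2+\tfrac92p^2\|f\|^2\|g\|^2\le-\tfrac12G^k
\end{align*}
by \eqref{eq:conv} and \eqref{eq:steps}. This also closes the induction.
\end{proof}

The next lemma shows that a blurred and perturbed dual variable produces a perfectly sharp image, as long as it has not moved far beyond the threshold.

\begin{lemma}[Selection of sharp objects]\label{lem:sel}
Let $\phi_1,\dots,\phi_m$ be the objects of a cartoon, let $\eta_0:=\gamma/3$, and let
\[
z=\sum_j\phi_j*(s_j\kappa^0+t_j\kappa^1)+\zeta,\qquad s_j,t_j\ge0,\quad\|\zeta\|\le\eta_0\lambda .
\]
If $\beta_j:=\langle z,\phi_j\rangle\le(1+\eta_0)\lambda P_j$ for all $j$, then
\[
(I+\lambda\partial R)^{-1}(z)=\sum_jb_j\phi_j,\qquad b_j:=(\beta_j-\lambda P_j)_+/|Q_j|.
\]
\end{lemma}
\begin{proof}
We verify \eqref{eq:prox} for $u:=\sum_jb_j\phi_j$. Since $\langle z-u,\phi_j\rangle=\min\{\beta_j,\lambda P_j\}$, we have $\langle z-u,u\rangle=\lambda R(u)$, and the inequality in \eqref{eq:prox} holds for $A=Q_j$.

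Put $y_j:=\phi_j*(s_j\kappa^0+t_j\kappa^1)$. Every elementary set satisfies $|\langle\zeta,\one_A\rangle|\le\eta_0\lambda P(A)$, so $\langle y_j,\phi_j\rangle\le(1+2\eta_0)\lambda P_j$. Let $A$ be elementary and different from all $Q_j$. If $A$ meets at most one of the sets $Q_j+W_3$, then \eqref{eq:gap} gives
\[
\langle z-u,\one_A\rangle\le\langle z,\one_A\rangle\le\big((1-\gamma)(1+2\eta_0)+\eta_0\big)\lambda P(A)\le\lambda P(A).
\]
Otherwise we are in case (TV), and $P(A)\ge8\sum_jP_j$ because $A$ is connected. The squares have side length at least $8r$, so $\|y_j\|_1\le2\langle y_j,\phi_j\rangle\le4\lambda P_j$. Hence $\langle z-u,\one_A\rangle\le(\frac12+\eta_0)\lambda P(A)\le\lambda P(A)$.
\end{proof}

We can now follow the path. The dual variable needs a number of steps proportional to $\lambda$ to reach a new threshold, whereas the total dissipation in Lemma~\ref{lem:dec} does not depend on $\lambda$. So most iterates are nearly stationary on the span of the objects that are present. We show that this is only possible near the true kernel.

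\begin{proposition}[Calibration of the kernel]\label{prop:cal}
Let $q\in[1,2)$, $M\ge1$ and $\eps_1>0$. There are $\eps,\Lambda,T>0$, depending only on these numbers and the setting, with the following property. If $\bar u$ is a cartoon with
\[
\|a\|_q\le M\|a\|,\qquad\|f-\bar u*\hat h\|\le\eps\|a\|,\qquad\lambda\ge\Lambda\|a\|,
\]
then there is $K\le T\lambda/\|a\|$ such that $u^0,\dots,u^K$ are combinations of the $\phi_j$ and
\begin{equation}\label{eq:entry}
\|u^K-\bar u\|\le\eps_1\|a\|,\qquad\omega_K\le\eps_1 .
\end{equation}
\end{proposition}
\begin{proof}
By Remark~\ref{rem:scale} we may assume $\|a\|=1$. We put
\[
e:=f-\bar u*\hat h,\quad N:=\lfloor T\lambda\rfloor,\quad\eta:=\lambda^{-1/4}+\eps^{1/2},\quad d_k:=\|u^{k+1}-u^k\|+\|h^{k+1}-h^k\|.
\]
Constants $C$, and those in $O(\cdot)$, depend only on the setting, $q$ and $M$. Constants $C_T$ may also depend on $T$. We fix $T$ first, and then make $\eta$ small through the choice of $\eps$ and $\Lambda$. By \eqref{eq:conv}, both $\|f\|$ and $\sigma$ lie in $[1/C,C]$. Lemma~\ref{lem:dec} gives $\|u^k\|+\|\rho^k\|\le C$ and $\sum_kd_k^2\le C$.

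For functions on $W$ let $\langle g,g'\rangle_j:=\langle\phi_j*g,\phi_j*g'\rangle$. As $\cQ$ is finite, the norms $\|\cdot\|_j$ are equivalent to $\|\cdot\|$ uniformly in $j$. Define
\[
\beta_j^k:=\langle z^k,\phi_j\rangle,\quad b_j^k:=\frac{(\beta_j^k-\lambda P_j)_+}{|Q_j|},\quad g_j^k:=b_j^kh^k-a_j\hat h,\quad\pi_j^k:=\langle g_j^k,h^k\rangle_j .
\]
The entries of $g_j^k$ sum to $b_j^k-a_j$. Therefore
\begin{equation}\label{eq:g}
a_j(h^k-\hat h)=g_j^k+(a_j-b_j^k)h^k\qquad\text{implies}\qquad a_j\omega_k\le C\|g_j^k\|_j .
\end{equation}
We call an index $k$ \emph{regular} if $u^k=\sum_jb_j^k\phi_j$. For regular $k$,
\begin{equation}\label{eq:beta}
\rho^k=\sum_j\phi_j*g_j^k-e,\qquad\beta_j^{k+1}-\beta_j^k=-\tau\pi_j^k+O(\eps).
\end{equation}
The index $0$ is regular. We assume that $0,\dots,n$ are regular, where $n<N$, and show in Steps 1--4 that $n+1$ is regular. Since $u^k$ and $\rho^k$ are bounded, we already know that
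\begin{equation}\label{eq:upper}
\beta_j^k\le\lambda P_j+C\qquad(k\le n+1).
\end{equation}
Let $k_1$ be the first index with $u^{k_1}\ne0$, or $k_1:=n+1$ if there is none up to $n$. Then $h^k=h^0$ for $k\le k_1$.

\emph{Step 1: only bright objects appear.} Call $j$ active if $b_j^k>0$ for some $k\le n$. By \eqref{eq:beta}, each step increases $\beta_j^k$ by at most $C(a_j+\eps)$. An active $j$ thus satisfies $\lambda\le CT\lambda(a_j+\eps)$, and so $a_j\ge1/C_T$ for small $\eps$. As $\|a\|=1$, at most $C_T$ indices are active.

\emph{Step 2: the image stays away from zero.} Suppose that $k_1<n$. Choose $j$ with $b_j^{k_1}>0$ and put $\xi:=\langle f,\phi_j*h^0\rangle$. From $k_1\tau\xi=\beta_j^{k_1}>\lambda$ we get $\tau\xi\ge1/T$. Since $\|h^0\|_j^2\le|Q_j|$,
\[
\beta_j^{k_1+1}-\lambda P_j=b_j^{k_1}\big(|Q_j|-\tau\|h^0\|_j^2\big)+\tau\xi\ge1/T .
\]
Hence $\|u^{k_1+1}-u^{k_1-1}\|\ge1/C_T$, and Lemma~\ref{lem:dec} gives $E^0-E^k\ge1/C_T$ for all $k>k_1$. On the other hand, $E^0-E^k\le\langle u^k*h^k,f\rangle\le C\|u^k\|$. Together with Step 1 this yields
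\begin{equation}\label{eq:mass}
\sum_ja_jb_j^k\ge1/C_T\qquad(k_1<k\le n).
\end{equation}

\emph{Step 3: the kernel is accurate on average.} Let $k_1<k<n$. We have
\begin{equation}\label{eq:pi}
b_j^k|\pi_j^k|\le C(d_k+\eps).
\end{equation}
Indeed, this follows from \eqref{eq:beta} if $b_j^k$ and $b_j^{k+1}$ are both positive, and otherwise $b_j^k\le d_k$. Testing the identity in \eqref{eq:g} with $(b_j^k/a_j)g_j^k$ gives
\[
\sum_j\frac{b_j^k}{a_j}\|g_j^k\|_j^2=\sum_jb_j^k\langle g_j^k,h^k-\hat h\rangle_j+\sum_j\frac{b_j^k-a_j}{a_j}\,b_j^k\pi_j^k .
\]
The first sum on the right equals $\langle\partial_hE,h^k-\hat h\rangle+O(\eps)$, which is at most $C(d_k+\eps)$ by \eqref{eq:proj} with $h=\hat h$. The second is at most $C_T(d_k+\eps)$ by Step 1 and \eqref{eq:pi}. The left-hand side is at least $\omega_k^2/C_T$ by \eqref{eq:g} and \eqref{eq:mass}. Thus $\omega_k^2\le C_T(d_k+\eps)$. H\"older's inequality gives $\sum_{k<N}d_k^{1/2}\le CN^{3/4}$. Using $\omega_k\le2$ at the two end points, we conclude that
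\begin{equation}\label{eq:avg}
\sum_{k=k_1}^n(\omega_k+d_k+\eps)\le C_T\eta\lambda .
\end{equation}

\emph{Step 4: the next iterate is sharp.} The increment $(z^{l+1}-z^l)/\tau=-h^l\star\rho^l$ equals $\bar u*\kappa^0+O(\eps)$ for $l<k_1$. For $k_1\le l\le n$ it equals $(\bar u-u^l)*\kappa^1+O(\omega_l+\eps)$. Both errors are measured in $\ell^2$. For $k_1\le k\le n+1$, summation and \eqref{eq:avg} give
\begin{equation}\label{eq:z}
z^k=\sum_j\phi_j*(\tau k_1a_j\kappa^0+Y_j^k\kappa^1)+\zeta^k,\qquad Y_j^k:=\tau\sum_{l=k_1}^{k-1}(a_j-b_j^l),\qquad\|\zeta^k\|\le C_T\eta\lambda .
\end{equation}
In particular,
\begin{equation}\label{eq:Y}
\big|\beta_j^k-\beta_j^{k_1}-\|\hat h\|_j^2\,Y_j^k\big|\le C_T\eta\lambda .
\end{equation}
If $j$ is not active, then $Y_j^{n+1}\ge0$. If $j$ is active, let $l\le n$ be the last index with $b_j^l>0$. Then $Y_j^{n+1}\ge Y_j^l-C$, and $\beta_j^l>\lambda P_j\ge\beta_j^{k_1}-C$ by \eqref{eq:upper}. So \eqref{eq:Y} gives $Y_j^{n+1}\ge-C_T\eta\lambda$. By Step 1 we may therefore replace each $Y_j^{n+1}$ in \eqref{eq:z} by its positive part, and keep a remainder of norm at most $C_T\eta\lambda$. For small $\eta$, Lemma~\ref{lem:sel} applies in view of \eqref{eq:upper} and shows that $n+1$ is regular.

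\emph{Step 5: the contrasts are recovered.} By induction all $k\le N$ are regular, and the estimates above hold with $n=N-1$. Since $1\le M^q\max_ja_j^{2-q}$, the brightest object has $a_j\ge1/C$. For this object,
\[
\langle f,\phi_j*h^0\rangle=a_j\langle\phi_j*\kappa^0,\phi_j\rangle+O(\eps)\ge1/C .
\]
Hence $k_1\le C\lambda$, and $k_1\le N/2$ if $T$ is large. We write $\operatorname{av}$ for the mean over $k_1\le k<N$. As $|\beta_j^{k_1}|\le C\lambda$, the bounds \eqref{eq:upper} and \eqref{eq:Y} give $Y_j^N\le C\lambda$ for all $j$ once $\eta$ is small. Consequently,
\[
\operatorname{av}(a_j-b_j^k)\le\min\{a_j,C/T\}\le a_j^{q-1}(C/T)^{2-q}.
\]
Further, $\pi_j^k=\|\hat h\|_j^2(b_j^k-a_j)+O(\omega_k)$. So Step 1, \eqref{eq:pi} and \eqref{eq:avg} imply $\operatorname{av}\sum_jb_j^k(b_j^k-a_j)\le C_T\eta$. With $(b-a)^2=b(b-a)+a(a-b)$ we arrive at
\[
\operatorname{av}\big(\|b^k-a\|^2+\omega_k\big)\le M^q(C/T)^{2-q}+C_T\eta .
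\]
The right-hand side is arbitrarily small if we choose $T$ large and then $\eta$ small. Hence some $K<N$ satisfies \eqref{eq:entry}.
\end{proof}

We turn to the second part. A blurred object could in principle be explained by a blurrier image and a sharper kernel. Non-negativity rules out small deformations of this kind. As in \cite{LB}, we view deconvolution as the factorisation of a polynomial.

\begin{lemma}[Rigidity]\label{lem:rig}
There are $\omega_*>0$ and $C_0\ge1$, depending only on the setting, such that
\[
\|u-\bar u\|+\|a\|\,\|h-\hat h\|\le C_0\|u*h-\bar u*\hat h\|
\]
for every cartoon $\bar u$, every $u\ge0$ and every $h\in\cS$ with $\|h-\hat h\|\le\omega_*$.
\end{lemma}
\begin{proof}
Let $Q\in\cQ$. Consider the closed, finite-dimensional cone of pairs $(v,g)$ such that $v$ is supported in $Q+W_2$ and non-negative outside $Q$, while $g$ is supported in $W$, non-negative outside $\supp\hat h$ and has sum zero.

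Suppose that such a pair satisfies $v*\hat h+\one_Q*g=0$. By coprimality, $v=\one_Q*\psi$ and $g=-\hat h*\psi$ for a finitely supported $\psi$. Assume that $\supp\psi\not\subset\{0\}$. In the lexicographic order or in its reverse, the largest point $s$ of $\supp\psi$ is then greater than $0$. Let $x$ and $y$ be the largest points of $Q$ and of $\supp\hat h$ in the same order. Then $x+s\notin Q$ and $y+s\notin\supp\hat h$, so
\[
\psi(s)=v(x+s)\ge0,\qquad-\hat h(y)\psi(s)=g(y+s)\ge0 .
\]
This contradicts $\psi(s)\ne0$. Hence $\psi$ is a multiple of $\delta_0$, and $\psi=0$ because $g$ has sum zero.

By compactness there is $C_1$ with $\|v\|+\|g\|\le\frac12C_1\|v*\hat h+\one_Q*g\|$ on these cones. With $\omega_*:=1/(C_1\sqrt p)$, it follows from \eqref{eq:conv} that
\begin{equation}\label{eq:local}
\|v\|+\|g\|\le C_1\|v*h+\one_Q*g\|\qquad\text{whenever }\|h-\hat h\|\le\omega_* .
\end{equation}
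We apply this to $Q_j$, with $B_j:=Q_j+W_2$, $v=u\one_{B_j}-a_j\phi_j$ and $g=a_j(h-\hat h)$. Then $v*h+\phi_j*g=(u\one_{B_j})*h-a_j\phi_j*\hat h$, and \eqref{eq:loc} gives
\[
\|u\one_{B_j}-a_j\phi_j\|+a_j\|h-\hat h\|\le C_1\|u*h-\bar u*\hat h\|_{\ell^2(Q_j+W_3)} .
\]
We square and sum over $j$. By \eqref{eq:conv}, and \eqref{eq:loc} with $F=\bigcup_jQ_j$, the part of $u$ outside $\bigcup_jB_j$ has norm at most $\sqrt p\,\|u*h-\bar u*\hat h\|$. The claim follows with $C_0:=2C_1+\sqrt p$.
\end{proof}

For a general image we measure how well the data determine the kernel locally.

\begin{definition}[Stability modulus]
For a finitely supported image $\hat u\ge0$ let
\[
\mu(\hat u):=\inf\Big\{\frac{\|u*h-\hat u*\hat h\|}{\|h-\hat h\|}\;:\;u\ge0,\ h\in\cS,\ 0<\|h-\hat h\|\le\omega_*\Big\}.
\]
\end{definition}

\begin{lemma}[Stability]\label{lem:stab}
Let $\hat u\ge0$ be finitely supported.
\begin{enumerate}
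\item[(i)] If $\bar u$ is any cartoon such that $\hat u$ vanishes on all the frames $(Q_j+W_4)\setminus Q_j$, then
\[
\mu(\hat u)\ge\|a\|/C_0-\sqrt p\,\|\hat u-\bar u\|_{\ell^2(\bigcup_jQ_j)} .
\]
\item[(ii)] If $\mu(\hat u)>0$, there is $C(\hat u)$ with $\|u-\hat u\|\le C(\hat u)\|u*h-\hat u*\hat h\|$ for all $u\ge0$ and all $h\in\cS$ with $\|h-\hat h\|\le\omega_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $\hat u_j:=\hat u\one_{Q_j}$. On $Q_j+W_3$ we have $\hat u*\hat h=\hat u_j*\hat h$. We use \eqref{eq:local} with $v=u\one_{B_j}-\hat u_j$ and $g=a_j(h-\hat h)$. Since
\[
v*h+\phi_j*g=(u\one_{B_j})*h-\hat u_j*\hat h-(\hat u_j-a_j\phi_j)*(h-\hat h),
\]
we obtain from \eqref{eq:conv} and \eqref{eq:loc} that
\[
a_j\|h-\hat h\|/C_0\le\|u*h-\hat u*\hat h\|_{\ell^2(Q_j+W_3)}+\sqrt p\,\|\hat u_j-a_j\phi_j\|\,\|h-\hat h\|.
\]
It remains to take the Euclidean norm with respect to $j$.

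(ii) Let $B:=\supp\hat u+W_2$ and $t:=\|u*h-\hat u*\hat h\|$. By \eqref{eq:conv} and \eqref{eq:loc},
\[
\|u\one_{B^c}\|\le\sqrt p\,t,\qquad\|(u\one_B-\hat u)*h\|\le t+\sqrt p\,\|\hat u\|\,t/\mu(\hat u).
\]
Convolution with $h$ is injective on the functions supported in $B$. Since $\cS$ is compact, it is bounded below there uniformly in $h$.
\end{proof}

Rigidity will provide a tangential cone condition along the iterates. The following lemma adapts the classical argument of \cite{HNS,BB} to Algorithm~\ref{alg}.

\begin{lemma}[Limit of the residual]\label{lem:cone}
Let $v\ge0$ be finitely supported, let $\|f-v*\hat h\|\le\delta$, and suppose that
\begin{equation}\label{eq:cone}
\|(u^k-v)*(h^k-\hat h)\|\le\tfrac13\|u^k*h^k-v*\hat h\|
\end{equation}
for all large $k$. Then $\lim_k\|\rho^k\|\le2\delta$.
\end{lemma}
\begin{proof}
Let $J:=\frac12\|\cdot\|^2+\lambda R$, so that $z^k\in\partial J(u^k)$, and put
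\[
V^k:=\frac1\tau D_J^{z^k}(v,u^k)+\frac1{2\sigma}\omega_k^2+2E^k\ge0 .
\]
By \eqref{eq:three}, \eqref{eq:proj} and Lemma~\ref{lem:dec},
\begin{align*}
V^{k+1}-V^k&\le-\langle\partial_uE,u^{k+1}-v\rangle-\langle\partial_hE,h^{k+1}-\hat h\rangle-G^k\\
&=-\langle\rho^k,\;u^k*h^k-v*\hat h+(u^k-v)*(h^k-\hat h)\rangle .
\end{align*}
Under \eqref{eq:cone} this is at most $-\frac23\|\rho^k\|(\|\rho^k\|-2\delta)$. The sequence $\|\rho^k\|$ is non-increasing, and a limit above $2\delta$ would force $V^k\to-\infty$.
\end{proof}

\begin{proposition}[Trapping]\label{prop:trap}
There is $\eps_1>0$, depending only on the setting, with the following property. Let $\bar u$ be a cartoon, suppose that $e:=f-\bar u*\hat h$ satisfies $\|e\|\le\eps_1\|a\|$, and let \eqref{eq:entry} hold for some $K$. Then $\omega_k\le\omega_*$ for all $k\ge K$, and
\begin{equation}\label{eq:robust}
\limsup_{k\to\infty}\big(\|u^k-\bar u\|+\|a\|\,\|h^k-\hat h\|\big)\le3C_0\|f-\bar u*\hat h\|.
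\end{equation}
If in addition $\hat u\ge0$ is finitely supported, $\|f-\hat u*\hat h\|\le\delta$ and $\|\hat u-\bar u\|+\delta\le\eps_1\mu(\hat u)$, then $\mu(\hat u)>0$ and $\lim_k\|\rho^k\|\le2\delta$.
\end{proposition}
\begin{proof}
Constants $C$ depend only on the setting. By \eqref{eq:entry} and Lemma~\ref{lem:dec}, we have $\|\rho^k\|\le C\eps_1\|a\|$ for all $k\ge K$. For small $\eps_1$ also $\|f\|\ge\|a\|/(2\sqrt p)$, and therefore
\[
\|h^{k+1}-h^k\|\le\sqrt\sigma\,\|\rho^k\|\le C\eps_1 .
\]
If $\omega_k\le\omega_*$, then Lemma~\ref{lem:rig} improves this to $\omega_k\le C\eps_1$. For small $\eps_1$ it follows that $\omega_{k+1}\le\omega_*$, so both bounds hold for all $k\ge K$. By \eqref{eq:conv} and Lemma~\ref{lem:rig},
\[
\|(u^k-\bar u)*(h^k-\hat h)\|\le\sqrt p\,C_0\,\omega_k\|u^k*h^k-\bar u*\hat h\|,
\]
which implies \eqref{eq:cone} for $v=\bar u$ if $\eps_1$ is small. Hence $\lim_k\|\rho^k\|\le2\|e\|$, and Lemma~\ref{lem:rig} gives \eqref{eq:robust}.

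Now let $\hat u$ be as stated. If $\mu(\hat u)=0$, then $\hat u=\bar u$, which contradicts Lemma~\ref{lem:rig}. Since $\|e\|\le\|\hat u-\bar u\|+\delta\le\eps_1\mu(\hat u)$, the estimate \eqref{eq:robust} shows that $\|u^k-\hat u\|\le(3C_0+2)\eps_1\mu(\hat u)$ for large $k$. The definition of $\mu(\hat u)$ then gives
\[
\|(u^k-\hat u)*(h^k-\hat h)\|\le\sqrt p\,(3C_0+2)\eps_1\|u^k*h^k-\hat u*\hat h\|.
\]
For small $\eps_1$, Lemma~\ref{lem:cone} applies with $v=\hat u$.
\end{proof}

Combining the two parts gives our main result.

\begin{theorem}[Global recovery]\label{thm:main}
Let $q\in[1,2)$ and $M\ge1$. There are $\eps,\Lambda>0$, depending only on $q$, $M$ and the setting, such that the following holds for every cartoon $\bar u$ with $\|a\|_q\le M\|a\|$ and every $\lambda\ge\Lambda\|a\|$.
\begin{enumerate}
\item[(a)] For all data with $\|f-\bar u*\hat h\|\le\eps\|a\|$, the iterates of Algorithm~\ref{alg} satisfy \eqref{eq:robust}.
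\item[(b)] If $f=\hat u*\hat h$ for a finitely supported image $\hat u\ge0$ with
\[
\|\hat u-\bar u\|\le\eps\min\{\|a\|,\mu(\hat u)\},
\]
then $u^k\to\hat u$ and $h^k\to\hat h$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\eps_1$ from Proposition~\ref{prop:trap}, and then $\eps\le\eps_1$ and $\Lambda$ from Proposition~\ref{prop:cal}. In both cases $\|f-\bar u*\hat h\|\le\eps\|a\|$, so \eqref{eq:entry} holds for some $K$. Proposition~\ref{prop:trap} gives (a). In case (b) it gives $\rho^k\to0$, and $\omega_k\le\omega_*$ for $k\ge K$. Hence $\omega_k\le\|\rho^k\|/\mu(\hat u)\to0$, and $u^k\to\hat u$ by Lemma~\ref{lem:stab}(ii).
\end{proof}

The tolerance $\eps$ does not depend on $\lambda$, on the size of the image or on the positions of the objects, and the number of objects enters only through $M$. For $h^0=\delta_0\ne\hat h$, Theorem~\ref{thm:main} and Proposition~\ref{prop:pgd} separate the two methods. From the same starting point and with the same regulariser, the Bregman iteration finds the true pair, while proximal gradient descent never changes the kernel.

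\begin{corollary}[Regularisation property]\label{cor:reg}
After decreasing $\eps$ in Theorem~\ref{thm:main}, the following also holds. Let $\hat u\ge0$ be finitely supported, let $\|f-\hat u*\hat h\|\le\delta$ with $\delta>0$, and suppose that $\|\hat u-\bar u\|+\delta\le\eps\min\{\|a\|,\mu(\hat u)\}$. Then the stopping index $k_\delta:=\min\{k:\|\rho^k\|\le3\delta\}$ of the discrepancy principle is finite, and
\[
\|h^k-\hat h\|\le\frac{4\delta}{\mu(\hat u)},\qquad\|u^k-\hat u\|\le4C(\hat u)\,\delta\qquad\text{for all }k\ge k_\delta .
\]
\end{corollary}
\begin{proof}
As before, Propositions~\ref{prop:cal} and \ref{prop:trap} apply, and give $\lim_k\|\rho^k\|\le2\delta$. So $k_\delta$ is finite, and $\|u^k*h^k-\hat u*\hat h\|\le4\delta$ for $k\ge k_\delta$. By the definition of $\mu(\hat u)$ and Lemma~\ref{lem:stab}(ii), it suffices to show that $\omega_k\le\omega_*$. This is known for $k\ge K$. An index with $k_\delta\le k<K$ is regular, so \eqref{eq:g} and \eqref{eq:beta} give
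\[
\|a\|\,\omega_k\le C\big(3\delta+\|f-\bar u*\hat h\|\big)\le4C\eps\|a\|.
\]
We choose $\eps\le\omega_*/(4C)$.
\end{proof}

The order $\delta$ is optimal, because changes of this order in the image or the kernel can be hidden in the noise.

\subsection{Limitations of the recovery analysis}\label{sec:lim}
Some assumption on the image is unavoidable, since $(f,\delta_0)$ and $(\hat u,\hat h)$ produce the same data. Ours is restrictive. The dominant objects must be squares or points, and the remainder must be small in $\ell^2$. The constants are not explicit, and they deteriorate when the outermost entries of $\hat h$ are small. In particular, the theorem does not cover the photograph used in \cite{BBES}. The experiments there also use the isotropic total variation, periodic boundary conditions, signed images and backtracking. We rely on the coarea formula for the anisotropic total variation, and on non-negativity.

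\section{Applications}\label{sec:app}
We apply the theory to three classes of images, with exact data $f=\hat u*\hat h$.

\subsection{Textured images}
Exact recovery does not require the image to be sparse or piecewise constant.

\begin{corollary}\label{cor:texture}
Let $Q\in\cQ$. There are $\eps',\Lambda>0$, depending only on the setting, with the following property. Suppose that $\hat u\ge0$ is finitely supported, vanishes on $(Q+W_4)\setminus Q$, and satisfies $\|\hat u-a\one_Q\|\le\eps'a$ for some $a>0$. Then $(u^k,h^k)\to(\hat u,\hat h)$ for every $\lambda\ge\Lambda a$.
\end{corollary}
\begin{proof}
For small $\eps'$, Lemma~\ref{lem:stab}(i) gives $\mu(\hat u)\ge a/(2C_0)$. We apply Theorem~\ref{thm:main}(b) with $m=M=1$ and $\eps'\le\eps/(2C_0)$.
\end{proof}

In case (TV), the iteration thus recovers an open cone of $L\times L$ images, extended by zero. It also recovers any non-negative image at all, once a sufficiently bright calibrating square is placed at some distance beside it.

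\subsection{Random images with overlapping objects}
Next we consider a model in which dominance and separation are not imposed. Let $X_x\ge0$, $x\in\Z^d$, be independent and identically distributed, and suppose that
\begin{equation}\label{eq:tail}
\lim_{t\to\infty}t^\nu\,\mathbb P(X_0>t)\in(0,\infty)\qquad\text{for some }\nu\in(0,2).
\end{equation}
For $Q\in\cQ$ let
\[
\hat u_N:=\sum_{x\in\{1,\dots,N\}^d}X_x\one_{Q+x} .
\]
This is a superposition of squares, or a field of point sources, of density $\theta:=\mathbb P(X_0>0)$.

\begin{theorem}[Recovery at every density]\label{thm:random}
Run Algorithm~\ref{alg} on $f=\hat u_N*\hat h$ with $\lambda=\Lambda_N\|f\|$, where $\Lambda_N\to\infty$ is arbitrary. If $\theta<1$, then
\[
\mathbb P\big(u^k\to\hat u_N\text{ and }h^k\to\hat h\big)\longrightarrow1\qquad(N\to\infty).
\]
If $\theta=1$, then $\limsup_k\big(\|u^k-\hat u_N\|/\|\hat u_N\|+\|h^k-\hat h\|\big)$ tends to zero in probability.
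\end{theorem}
\begin{proof}
We use the standard fact that a heavy-tailed field is dominated by a few distant entries; cf.\ \cite{DR}. By Remark~\ref{rem:scale} we may replace $X_x$ by $Z_x:=N^{-d/\nu}X_x$. Fix $q\in(\max\{1,\nu\},2)$ and $\varsigma>0$. By \eqref{eq:tail},
\begin{equation}\label{eq:mom}
\mathbb P(Z_x>t)\le Ct^{-\nu}N^{-d},\qquad\mathbb E\sum_xZ_x^{s}\one_{\{Z_x\le t\}}\le Ct^{s-\nu}\qquad(t>0,\ s\in\{q,2\}).
\end{equation}
Let $\theta<1$. We construct four events, each of probability at least $1-\varsigma$ for large $N$.

First, call $x$ isolated if $Z_y=0$ for all $y\ne x$ such that $Q+y$ meets $Q+x+W_4$. The box contains at least $N^d/C$ sites for which these neighbourhoods are disjoint. For fixed $t_0$ and large $N$, each of them independently is isolated and has $Z_x>t_0$ with probability at least $t_0^{-\nu}N^{-d}/C$. For small $t_0$, such a site therefore exists with probability at least $1-\varsigma$. Lemma~\ref{lem:stab}(i), applied to this single object, then gives $\mu(\hat u_N)\ge t_0/C_0$.

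Second, \eqref{eq:mom} and Markov's inequality give $M\ge1$ such that $\|Z\|_q\le Mt_0$ with probability at least $1-\varsigma$. Let $\eps$ and $\Lambda$ be the constants of Theorem~\ref{thm:main} for $q$ and $M$.

Third, let $\bar u$ be the sum of the terms with $Z_x>t$. By \eqref{eq:mom}, $\mathbb E\|\hat u_N-\bar u\|^2\le C|Q|^2t^{2-\nu}$. We fix $t<t_0$ so small that $\|\hat u_N-\bar u\|\le\eps t_0/C_0$ with probability at least $1-\varsigma$.

Fourth, the expected number of terms in $\bar u$ is bounded in $N$, and the expected number of pairs of them within any fixed distance is $O(N^{-d})$. So the separation required of a cartoon holds with probability tending to one.

On the intersection of these events, $\|a\|\ge t_0$ and $\|a\|_q\le M\|a\|$. Also $\|f\|\ge\|a\|/\sqrt p$, so $\lambda\ge\Lambda\|a\|$ for large $N$. Theorem~\ref{thm:main}(b) applies, and $\varsigma$ was arbitrary.

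For $\theta=1$ we drop isolation from the first event and use Theorem~\ref{thm:main}(a). It bounds the upper limit in question by $(3C_0+1)\|\hat u_N-\bar u\|/t_0$, which is small in probability for small $t$.
\end{proof}

The theorem is asymptotic. Its exact part uses one isolated object, and for large $\theta$ such an object appears only in very large images.

\subsection{Binary images}
Finally, we show that the energy need not be concentrated in a bounded number of objects.

\begin{theorem}[Sources of equal intensity]\label{thm:binary}
Consider case \textup{(L1)} with $4\sigma_0\le\sigma\|f\|^2\le1/(36p^2)$. For every sufficiently large $\lambda$ there is $\eps_2>0$, depending only on $\lambda$ and the setting, with the following property. Let $\hat u$ be the indicator function of a finite set. Suppose that $m\ge1$ of its points have no other point within distance $6r$, and that there are at most $\eps_2^2m$ further points. Then $(u^k,h^k)\to(\hat u,\hat h)$.
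\end{theorem}
\begin{proof}
Let $\bar u$ consist of the $m$ isolated points. Then $\|a\|=\sqrt m$ and $\|\hat u-\bar u\|\le\eps_2\sqrt m$, and $\mu(\hat u)\ge\sqrt m/C_0$ by Lemma~\ref{lem:stab}(i). For small $\eps_2$, the norm $\|\bar u*\hat h\|=\sqrt m\,\|\hat h\|$ is within a factor of two of $\|f\|$.

The run with data $\hat h$ and kernel stepsize $m\sigma$ therefore satisfies \eqref{eq:steps}. Let $\eps_1$ be as in Proposition~\ref{prop:trap}. By Proposition~\ref{prop:cal} for a single source, this run has iterates $(b^k\delta_0,\tilde h^k)$ up to some $K\le T\lambda$, with $|b^K-1|\le\eps_1/2$ and $\|\tilde h^K-\hat h\|\le\eps_1/2$. Up to that index its dual variable is supported in $W_2$. The proximal mapping acts pointwise, and $m$ separated copies of a source multiply $\partial_hE$ by $m$. By induction, the run with data $\bar u*\hat h$ and stepsize $\sigma$ thus has the iterates $(b^k\bar u,\tilde h^k)$ for $k\le K$.

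Let $\tilde z^k$ be the dual variable of the latter run. We compare it with the actual run through $D_k:=\|z^k-\tilde z^k\|/\sqrt m+\|h^k-\tilde h^k\|$. In both runs, images and residuals have norm at most $C\sqrt m$, and $\sigma\le C/m$. The proximal mapping and the projection are non-expansive, so $D_{k+1}\le C(D_k+\eps_2)$ with $C$ independent of $m$. As $D_0=0$ and $K\le T\lambda$, we have $D_K\le\eps_1/2$ for small $\eps_2$. This gives \eqref{eq:entry}. We conclude with Proposition~\ref{prop:trap}, as in the proof of Theorem~\ref{thm:main}(b).
\end{proof}

By the law of large numbers, this covers Bernoulli images of any sufficiently small fixed density, with probability tending to one as the image grows.

\section{Conclusions \& Outlook}\label{sec:con}
We have shown that the coarse-to-fine path of the linearised Bregman iteration can select the true solution of a blind deconvolution problem, although the regulariser itself does not favour that solution. The path first reproduces the dominant objects with sharp edges. These objects determine the kernel approximately, and non-negativity keeps it in place while the remaining details are recovered. On the same class of images, the discrepancy principle yields a regularisation method of optimal order.

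The main open problem is to admit dominant objects of general shape. The first set selected by the total variation then has displaced edges, and one has to show that the iteration moves them back. Further questions concern signed images, the isotropic total variation, and bounds on the image size in Theorem~\ref{thm:random} that are polynomial in the kernel size. The identity in Step 3 of Proposition~\ref{prop:cal} uses little beyond bilinearity, so it may also be useful for parallel magnetic resonance imaging.

\appendix
\section{Mathematical preliminaries}

\paragraph{Convolution.}
We write $(u*h)(x)=\sum_yu(x-y)h(y)$ and $(h\star v)(x)=\sum_yh(y)v(x+y)$. Then $\partial_uE=h\star(u*h-f)$, and $\partial_hE$ is the restriction of $u\star(u*h-f)$ to $W$. For $h\in\cS$ and $g$ supported in $W$,
\begin{equation}\label{eq:conv}
\|u*h\|\le\|u\|,\qquad\|u*g\|\le\sqrt p\,\|u\|\,\|g\|,\qquad\|u\|\le\sqrt p\,\|u*h\|\quad\text{if }u\ge0 .
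\end{equation}
The first two bounds follow from Young's inequality. The third follows by dropping the non-negative cross terms in $\|u*h\|^2$ and using $\|h\|^2\ge1/p$.

We identify a finitely supported $v$ with the Laurent polynomial $\sum_xv(x)X_1^{x_1}\cdots X_d^{x_d}$. Convolution then becomes multiplication in a unique factorisation domain. In particular, convolution with a non-zero finitely supported function is injective on finitely supported functions.

\paragraph{Localisation.}
Let $F$ be finite, $B:=F+W_2$, $u\ge0$ and $h\in\cS$, and let $y$ vanish outside $F+W$. Then, pointwise,
\begin{equation}\label{eq:loc}
|(u\one_B)*h-y|\le|u*h-y|\,\one_{F+W_3},\qquad(u\one_{B^c})*h\le|u*h-y| .
\end{equation}
Indeed, $(u\one_{B^c})*h$ vanishes on $F+W$. Outside this set $y=0$, and both parts of $u*h$ are non-negative. Finally, $(u\one_B)*h$ vanishes outside $F+W_3$.

\paragraph{Proximal mapping.}
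The point $(I+\lambda\partial R)^{-1}(z)$ is the minimiser of $\frac12\|u-z\|^2+\lambda R(u)$ over $\ell^2(\Z^d)$. An image $u\ge0$ is this minimiser if
\begin{equation}\label{eq:prox}
\langle z-u,u\rangle=\lambda R(u)\qquad\text{and}\qquad\langle z-u,\one_A\rangle\le\lambda P(A)\quad\text{for all elementary }A .
\end{equation}
To see this, let $v\ge0$ be square summable. Both regularisers satisfy the coarea formula $R(v)=\int_0^\infty P(\{v>t\})\,dt$. Each level set is finite and splits into elementary sets, over which $P$ is additive. So $\langle z-u,v\rangle\le\lambda R(v)$, and hence $z-u\in\lambda\partial R(u)$.

In case (TV), every row and every column of the bounding rectangle of an elementary set $A$ contributes at least $2$ to $P(A)$. In both cases, elementary sets therefore satisfy $1\le\sqrt{|A|}\le P(A)$.

\paragraph{Bregman distance.}
For a convex function $J$ and $z\in\partial J(u)$, let $D_J^z(v,u):=J(v)-J(u)-\langle z,v-u\rangle\ge0$. If also $z'\in\partial J(u')$ and $J(v)<\infty$, then
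\begin{equation}\label{eq:three}
D_J^{z'}(v,u')-D_J^z(v,u)=\langle z'-z,u'-v\rangle-D_J^z(u',u)\le\langle z'-z,u'-v\rangle .
\end{equation}

\end{document}
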